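# Greedy Sampling Can Count Its Outliers Before It Finds Its Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy sampling clusters noisy data by repeatedly picking a random uncovered point and covering everything near it. We ask how much of such a run must be watched in order to know how it will end. In every metric space, $O(k/\log k)$ random points suffice to predict the fraction of the data that will lie outside the $k$ largest clusters. At that time, only $o(k)$ clusters exist.

The same method estimates the optimum of $k$-center with $z$ outliers among $n$ points. It uses exactly $k$ centers, loses a factor $2$ in the radius and $1+\varepsilon$ in the number of outliers, and needs $O_\varepsilon(nk/(z\log k))$ samples to test a radius. Earlier sample bounds for general metrics were at least linear in $k$. The factor $2$ is optimal, and so is the sample bound for fixed $\varepsilon$. Our starting point is that greedy sampling, including $k$-means++ and its thresholded variant, has a completely monotone expected cost.

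## 1 Introduction

In $k$-center clustering with outliers, we are given $n$ points $X$ in a metric space, possibly with repetitions. We seek the smallest radius $\mathrm{OPT}_z$ at which $k$ balls cover all but $z$ points. Charikar et al. [6] gave a 3-approximation, and linear programming gives a 2-approximation [5].

Bhaskara, Vadgama and Xu [3] studied a much simpler procedure. Given a guess $r$ for the optimum, it picks each center uniformly among the points farther than $2r$ from the earlier centers. After $k$ steps with a valid guess, $O(z\log k)$ points remain uncovered in expectation. Their algorithm for $k$-means, T-kmeans++, picks $x$ with probability proportional to $\tau(x,S)=\min\{d(x,S)^2,\Theta\}$, where $S$ is the current set of centers and $\Theta$ is a threshold.

Because their weights are capped, both procedures can be run by rejection. Draw a uniform point $y$, and accept it if it is uncovered or, for T-kmeans++, with probability $\tau(y,S)/\Theta$. This gives the run a second clock, the number of *draws*. Placing $k$ centers can take about $nk/z$ draws, and only then do we see whether the guess was good. Our goal is to find out sooner.

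**Formulating the question.** We let the $k$-center procedure continue until nothing is uncovered, and record what each center takes.

---
**Algorithm 1** Greedy sampling [3], run to completion

1. Set $F_0=X$.
2. For $m=1,2,\dots$, draw $y_m$ uniformly from $X$.
   - If $y_m\in F_{m-1}$, make it a center with *cell* $\{x\in F_{m-1}:d(x,y_m)\le 2r\}$, and remove this cell to get $F_m$.
   - Otherwise set $F_m=F_{m-1}$.
---

Let $c_1\ge c_2\ge\cdots$ be the fractions of $X$ in the cells, padded with zeros, and let $t_k=\sum_{i>k}c_i$. Keeping the centers of the $k$ largest cells leaves at most $t_kn$ outliers. We want to predict the random number $t_k$ from the start of the run, and to use such predictions to check the guess $r$.

**Definition 1.** *An $(\alpha,\beta)$-test receives $n,k,z,r$, independent uniform samples from $X$, and the distances between them. If $\mathrm{OPT}_z\le r$, it accepts with probability at least $3/4$. If every $k$ centers from $X$ leave more than $\beta z$ points at distance greater than $\alpha r$, it accepts with probability at most $\min\{1/4,k^{-1/3}\}$.*

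Testing of clustering was introduced by Alon et al. [2], and versions that allow outliers appear in [7, 12, 15]. All of these use at least $k$ samples. In the discrete metric the problem concerns the support of a distribution, and there a factor $\log k$ can be saved [10, 14, 18, 20, 21]. Those methods count repeated observations of each element. A general metric has no fixed classes to count: closeness is not transitive, and the cells depend on draws that have not happened yet.

### 1.1 Our results

**The mean of a run.** On average, every data set looks to greedy sampling like a collection of well-separated clusters.

**Theorem 1.1.** *Run Algorithm 1 or T-kmeans++ on any $X$, and let $S_m$ be the set of centers after $m$ draws. There is a finite measure $\nu$ on $(0,1]$ such that, for all $m\ge0$,*
$$\mathbb E|S_m|=\int\big(1-(1-p)^m\big)\,d\nu(p).$$
*The expected cost, meaning $\mathbb E|F_m|/n$ or $\mathbb E\sum_x\tau(x,S_m)/(n\Theta)$ respectively, equals $\int p(1-p)^m\,d\nu(p)$.*

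Taking $\Theta\ge\operatorname{diam}(X)^2$ covers ordinary $k$-means++.

**Forecasting a single run.** For Algorithm 1, we can predict the outcome itself.

**Theorem 1.2.** *Fix $\varepsilon>0$ and let $k$ be large enough. From the first $O_\varepsilon(k/\log k)$ draws of Algorithm 1, and as many independent samples, one can compute $\hat t$ with $|\hat t-t_k|\le\varepsilon$ with probability at least $1-k^{-1/3}$.*

**$k$-center with outliers.** Our main result has error relative to $z$, however small $z/n$ is, and uses no extra centers.

**Theorem 1.3.** *For every $\varepsilon>0$, $k\ge2$ and $1\le z\le n$, there is a $(2,1+\varepsilon)$-test that works in every metric space and uses $O_\varepsilon\big(\frac{nk}{z\log k}\big)$ samples.*

**Remark – searching for the radius.** Given $G$ guesses spaced by factors of $1+\varepsilon$, we can run them all on the same samples and take majorities over $O(1+\log G/\log k)$ repetitions. If the guesses span the optimum, then with probability $2/3$ the smallest accepted guess lies between $\mathrm{OPT}_{(1+\varepsilon)z}/2$ and $(1+\varepsilon)\mathrm{OPT}_z$.

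**Remark – optimality.** Let $\varepsilon\le1$, let $z/n$ be below a small constant, and let $n$ be large in terms of $k$ and $n/z$.

- Distinguishing distributions supported on $k$ elements from those at total variation distance more than $\gamma$ from all such distributions takes $\Omega(k/(\gamma\log k))$ samples ([18, 21]; see [10]). With distances in $\{0,1\}$ and $r<1/2$, a test solves this problem for $\gamma=2z/n$. So the sample bound is tight.
- The factor $2$ cannot be lowered with $o(n)$ samples. Take points at mutual distance $2r$, with or without one further point at distance $r$ from all of them.
- The test evaluates $O_\varepsilon(nk^2/(z\log k))$ distances. *Finding* centers with constant losses in radius and outliers takes $\Omega(nk^2/z)$ evaluations when $Ck\log k\le z\le n/C$, for an absolute constant $C$ [11].

### 1.2 Overview of techniques

The probability that a given set is still uncovered after $m$ draws is a mixture of geometric sequences $x^m$. This follows from a recursion that is standard in the study of random sequential adsorption [9]. The same is therefore true of every moment of the size of the next cell.

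We evaluate such mixtures at *random* future times. The resulting kernels have low-degree polynomial approximations with small relative error, so the future can be read from a short prefix. Chebyshev polynomials play a similar role in support estimation [10, 21]. From the moments we recover a smooth function of the cell sizes. A variance bound that does not depend on the metric then ties the actual run to its mean.

The cells are those of the Pivot algorithm [1], and three of our lemmas adapt known ideas about random greedy independent sets. Lemma 2 uses a symmetry related to the one in [19]. Lemma 3 is the usual decay of residual degrees [4]. The proof of Lemma 4 contains a weighted analogue of the stability bound of [8].

## 2 Warm-up: the mean behavior of greedy sampling

Let $\Omega$ be a finite set with a probability measure $\mu$ and a relation "$y$ blocks $x$". Start from $F_0\subseteq\Omega$. At step $m$, draw $y_m\sim\mu$. If $y_m\in F_{m-1}$, accept it and delete everything it blocks. Call the resulting set $F_m$.

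**Lemma 1.** *For every $B\subseteq\Omega$, there is a finite nonnegative measure $\kappa_B$ on $[0,1]$ with $\Pr[B\subseteq F_m]=\int x^m\,d\kappa_B(x)$ for all $m\ge0$.*

We first deduce the theorem.

*Proof of Theorem 1.1.* Algorithm 1 has this form with $\Omega=X$. For T-kmeans++, cut $[0,\Theta)$ into intervals at the squared distances that occur in $X$. Let $\Omega$ consist of the pairs $(x,t)$, where $t$ is the left end of an interval. Give $(x,t)$ the length of that interval divided by $n\Theta$ as its measure. Say that $(y,t')$ blocks $(x,t)$ if $d(x,y)^2\le t$. The surviving pairs at $x$ then have measure $\tau(x,S_m)/(n\Theta)$, so this process is T-kmeans++.

In both cases the expected cost is $\mathbb E\mu(F_m)=\mathbb E|S_{m+1}|-\mathbb E|S_m|$. By Lemma 1 it equals $\int x^m\,d\kappa$ for some $\kappa$. Summing over $m$ gives $\int(1-x)^{-1}d\kappa\le n$. Take $p=1-x$ and $d\nu=d\kappa/p$. $\square$

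*Proof of Lemma 1.* Write $u_B(m)=\Pr[B\subseteq F_m]$. Considering the next draw gives
$$u_B(m)-u_B(m+1)=\sum_{y\text{ blocks an element of }B}\mu(y)\,u_{B\cup\{y\}}(m).$$
Let $\Delta$ be the forward difference operator. By induction, $(-\Delta)^iu_B$ is a nonnegative combination of sequences $u_{B'}$, and so is nonnegative for every $i$. By Hausdorff's moment theorem, such sequences are exactly the moment sequences of finite nonnegative measures on $[0,1]$. $\square$

Theorem 1.1 alone does not make a run predictable. Following an example of Maurer [13], take $n\gg k$ points at mutual distance $2$, and add $n/k$ copies of a hub at distance $1$ from all of them. With $\Theta=4$, T-kmeans++ picks the hub within $k$ steps with probability about $1-1/e$. This changes its cost by a factor of about $4$, and $o(k)$ draws do not reveal whether it will happen. Algorithm 1 avoids this problem because its blocking relation is symmetric.

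### 2.1 Three facts about cells

**Notation.** From now on we consider Algorithm 1, possibly started from a subset $F_0\subseteq X$, with draws still uniform on $X$. The *mass* of $B$ is $\mu(B)=|B|/n$. Let $N(v)=\{y:d(v,y)\le2r\}$. The *degree* of $v$ in $F$ is $\mu(F\cap N(v))$, and $H_x(F)$ is the set of points of $F$ whose degree exceeds $x$. Degrees never increase during a run.

**Lemma 2.** *Fix $B\subseteq F_0$. Let $W_m$ be $\mu(B\cap F_m)$ plus the mass of the cells opened in the first $m$ draws with centers in $B$. Then $\mathbb EW_m=\mu(B)$, also for $m=\infty$.*

*Proof.* Given $F_m=F$, the expected change is
$$\sum_{y\in F\cap B}\mu(y)\,\mu(F\cap N(y))-\sum_{y\in F}\mu(y)\,\mu(F\cap B\cap N(y)).$$
Both sums count the pairs in $(F\cap B)\times F$ at distance at most $2r$. Hence $W_m$ is a bounded martingale. $\square$

**Observation 1.** *Cells of mass greater than $x$ that are opened after draw $m$ have their centers in $H_x(F_m)$. Given $F_m$, their expected total mass is therefore at most $\mu(H_x(F_m))$.*

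**Lemma 3.** *(a) For $x\in[0,1]$, we have $\mathbb E\mu(H_x(F_m))\le(1-x)^m\mu(F_0)$.*

*(b) Let $M\ge1$ and $D=3\ln k/M$. With probability $1-O(1/k)$, either the first $M$ draws open at least $2k$ cells, or*
$$\mu(F_{2M})\le 4k/M\quad\text{and}\quad\mu(H_D(F_{2M}))\le 1/(kM).$$

*Proof.* As long as an uncovered point has degree greater than $x$, each draw covers it with probability greater than $x$. This gives (a).

For (b), suppose $\mu(F_M)>4k/M$. Then each of the first $M$ draws had conditional probability greater than $4k/M$ of opening a cell. By coupling with a binomial variable, the probability that this happens and fewer than $2k$ cells open is at most $e^{-k/2}$. If instead $\mu(F_M)\le4k/M$, part (a) bounds the conditional mean of $\mu(H_D(F_{2M}))$ by $4/(k^2M)$. Markov's inequality finishes the proof. $\square$

**Lemma 4.** *Suppose all degrees in $F_0$ are at most $D$. Let $\psi$ be continuously differentiable on $[0,D]$, with $|\psi|\le b$ and $|\psi'|\le b/D$. Then the sum of $\psi(c)$ over the masses $c$ of the cells opened in $m$ draws has variance at most $m\,\mu(F_0)\,b^2(1+2mD)^2$.*

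The proof is in Section A.1.

## 3 Forecasting the cells

**Notation.** Fix $\eta\in(0,1/9]$, which will be a small multiple of $\varepsilon$, and let $k$ be large in terms of $\eta$. Put $L=\lfloor(\ln k)/10\rfloor$ and $\delta=z/n$. We write *w.h.p.* for failure probability $O_\eta(k^{-0.35})$. When $\mathrm{OPT}_z\le r$, we fix a partition of $X$ into $k$ *clusters* of diameter at most $2r$ and at most $z$ *outliers*. A center in a cluster covers that whole cluster, so each cluster contains at most one center.

Fix a smooth, nondecreasing, 1-Lipschitz function $\varphi$ on $[0,\infty)$ such that
$$\varphi(s)\le\min\{s,1\},\qquad \varphi(s)=s\ \text{ for }s\le1-\eta,\qquad\varphi(s)=1\ \text{ for }s\ge1+\eta.$$
For example, take $\varphi(s)=\mathbb E\min\{s,\xi\}$, where $\xi$ has mean $1$ and a smooth density supported in $[1-\eta,1+\eta]$. Our potential is
$$\Phi_\lambda=\sum_i\lambda\,\varphi(c_i/\lambda).$$
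It suffices to estimate this potential on a grid.

**Lemma 5.** *Let $\Lambda$ consist of the numbers $\lambda_0(1+\eta)^i$, $i\ge0$, that are at most $\lambda_{\max}$. If $\lambda_{\max}\ge\max\{\lambda_0,c_{k+1}\}$, then*
$$(1-3\eta)t_k-k\lambda_0\le\max_{\lambda\in\Lambda}(\Phi_\lambda-k\lambda)\le t_k.$$

*Proof.* The upper bound follows from $\varphi(s)\le\min\{s,1\}$. For the lower bound, take the largest $\lambda\in\Lambda$ with $(1+\eta)\lambda\le c_{k+1}$, or $\lambda=\lambda_0$ if there is none. In both cases $c_{k+1}\le(1+\eta)^2\lambda$. Since $\varphi(s)\ge(1-3\eta)s$ for $s\le(1+\eta)^2$, the terms with $i>k$ sum to at least $(1-3\eta)t_k$. In the first case, the remaining $k$ terms all equal $\lambda$. $\square$

**The quantity we forecast.** Take $0<\lambda\le L^{-2}$ and an integer $J$ with $J_0\le J\le L^{1/10}$. Here $J_0$ is a large constant depending on $\eta$, with $J_0^{-40}\le\eta$. Set
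$$h=\Big\lceil\frac{J^8}{\lambda L^2}\Big\rceil,\qquad w=Lh,\qquad D=\frac{3\ln k}{w},\qquad a=\frac{\eta}{J^2\lambda h}.$$

We say the run *overflows* if its first $w$ draws open at least $2k$ cells. Let $N_0$ be the number of cells opened in the first $2w$ draws, and put $H=H_D(F_{2w})$ and $A=F_{2w}\setminus H$. The *trimmed run* starts from $A$ and uses the draws after the first $2w$. All its degrees are at most $D$.

Divide the trimmed run into *blocks* of $h$ draws. For the analysis only, group the blocks into consecutive *epochs*. The numbers of blocks in the epochs are independent geometric variables on $\{0,1,\dots\}$ with mean $a$. In the trimmed run, let

- $N'$ be the number of cells opened in epochs $1,\dots,J^2$;
- $\mathcal C$ be the multiset of masses of the cells opened in epochs $J^2+1,\dots,J^3$;
- $U$ be the uncovered mass after epoch $J^3$.

Define
$$Z=\lambda N_0+\mathbb E\Big[\lambda N'+\sum_{c\in\mathcal C}\lambda\varphi(c/\lambda)+U\ \Big|\ \text{the first }2w\text{ draws}\Big].$$

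Our main lemma says that $Z$ can be estimated early.

**Lemma 6.** *From the first $3w$ draws and at most $w$ independent samples, one can compute $\hat Z$ such that w.h.p. either the run overflows or $|\hat Z-Z|\le J^{-40}(Z+\lambda k)$.*

This uses $O(J^8/(\lambda L))$ samples. The error falls much faster in $J$ than the cost grows, which is what lets us keep exactly $k$ centers. The next lemma relates $Z$ to the run and to the optimum.

**Lemma 7.** *W.h.p., either the run overflows or all of the following hold.*

*(a) $\Phi_\lambda\le Z+J^{-40}\lambda k$.*

*(b) $Z\le\Phi_\lambda+4\eta+J^{-40}\lambda k$.*

*(c) If $\mathrm{OPT}_z\le r$ and $N_{\rm out}$ of the first $2w$ draws are outliers, then $Z\le(1+J^{-40})\lambda k+(1+\eta)\delta+\lambda N_{\rm out}$.*

We prove Lemmas 7 and 6 in Sections A.2 and A.3, after deriving the theorems.

### 3.1 Predicting the outcome of a run

*Proof of Theorem 1.2.* Since $c_{k+1}\le1/k$, Lemma 5 applies with $\lambda_0=\eta/k$ and $\lambda_{\max}=1/k$. For each of the $O_\eta(1)$ grid values, compute $\hat Z_\lambda$ with $J=J_0$, always on the same run. This takes $O_\eta(k/L)$ samples, too few for an overflow.

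Because $\Phi_\lambda\le1$ and $\lambda k\le1$, Lemmas 6 and 7(a,b) give $|\hat Z_\lambda-\Phi_\lambda|=O(\eta)$ w.h.p. Thus $\hat t=\max_\lambda(\hat Z_\lambda-k\lambda)$ is within $O(\eta)$ of $t_k$. $\square$

### 3.2 A test with exactly $k$ centers

Let $M=\lceil k/(\delta L)\rceil$ and $\lambda_1=\delta L^3/k$, so that $\lambda_1M\ge L^2$. We measure cells above $\lambda_1$ directly and forecast the rest.

---
**Algorithm 2** One trial of the test

All steps use the same run of Algorithm 1. Reject as soon as it has opened $2k$ cells.

1. Perform $2M$ draws. Use $M$ fresh samples to compute an empirical mass $\hat c$ for every open cell.
2. If at least $k$ cells have $\hat c\ge\lambda_1$, choose the $k$ with largest $\hat c$ and take $M$ fresh samples. Accept if at most a $(1+6\eta)\delta$ fraction lie outside the chosen cells, and reject otherwise.
3. If fewer than $k$ cells have $\hat c\ge\lambda_1$, use the grid with $\lambda_0=\eta\delta/k$ and $\lambda_{\max}=2\lambda_1$. Compute each $\hat Z_\lambda$ with $J=\max\{J_0,\lceil(\lambda/\lambda_0)^{1/40}\rceil\}$. Accept exactly when $\hat Z_\lambda\le\lambda k+(1+7\eta)\delta$ for every $\lambda$.
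---

*Proof of Theorem 1.3.* In Step 3 we have $\lambda/\lambda_0\le2L^3/\eta$, so the parameters are admissible, and
$$J^{-40}\lambda k\le\eta\delta.\tag{1}$$
The cost at $\lambda$ is $O_\eta\big((\lambda/\lambda_0)^{-4/5}k/(\delta L)\big)$. Summing over the grid, one trial uses $O_\eta(k/(\delta L))$ samples.

Unless the trial rejects for opening $2k$ cells, the following hold w.h.p.

- The bounds of Lemma 3(b) hold after $2M$ draws.
- No later cell has mass greater than $\lambda_1$. This follows from Observation 1 and Markov's inequality, since $3\ln k/M\le\lambda_1$.
- In Step 1, every cell satisfies $|\hat c-c|\le\eta\max\{c,\lambda_1\}$. This is a Chernoff bound, using $\lambda_1M\ge L^2$.
- Step 2, if used, accepts when the mass outside the chosen cells is at most $(1+5\eta)\delta$, and rejects when it is at least $(1+7\eta)\delta$. This is a Chernoff bound, using $\delta M\ge k/L$.

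We also assume the conclusions of Lemmas 6 and 7 at all $O_\eta(\log L)$ grid values.

*Acceptance implies a good solution.* This is immediate in Step 2. In Step 3, fewer than $k$ cells of the completed run have mass greater than $2\lambda_1$, so Lemma 5 applies. Acceptance, Lemma 6, Lemma 7(a) and (1) give
$$\Phi_\lambda\le\lambda k+(1+O(\eta))\delta$$
throughout the grid. Hence $t_k\le(1+O(\eta))\delta$. For $\eta$ a small multiple of $\varepsilon$, some $k$ centers therefore cover all but $(1+\varepsilon)z$ points within distance $2r$.

*A valid guess is accepted with probability at least $\eta/2$.* Suppose $\mathrm{OPT}_z\le r$. The number of open cells is at most $k$ plus the number of outliers drawn. The latter is binomial with mean $O_\eta(k/L)$, so w.h.p. the count stays below $2k$.

Consider Step 2. Let $W$ be the variable $W_{2M}$ of Lemma 2, with $B$ the set of outliers. By Markov's inequality, $W\le(1+\eta)\delta$ with probability at least $\eta/(1+\eta)$.

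Associate an *item* with each cluster: the cell of its center if it has one, and its uncovered part otherwise. The complement of the $k$ items has mass $W$. An uncovered part has mass at most $\lambda_1$, since a heavier one would lie entirely in the high-degree set of Lemma 3(b).

The unchosen items are as numerous as the chosen cells that are not items, so we can pair them up. If a chosen cell has empirical mass $\hat c\ge\lambda_1$, its true mass is at least $(1-\eta)\hat c$. Its partner has mass at most $\hat c/(1-\eta)$. Hence the mass outside the chosen cells is at most
$$W/(1-\eta)^2\le(1+5\eta)\delta,$$
and Step 2 accepts.

Now consider Step 3. The variable $N_{\rm out}$ has mean at most $2w\delta\le4L^{-1/5}\delta/\lambda$, and $\delta/\lambda\ge k/(2L^3)$. So $\lambda N_{\rm out}\le\eta\delta$ w.h.p. Lemma 7(c) and (1) give $Z\le\lambda k+(1+3\eta)\delta$. Lemma 6 adds at most $4\eta\delta$, so Step 3 accepts.

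The test runs $\lceil3/\eta\rceil$ independent trials and accepts if any of them does. This proves the theorem for $k\ge k_0(\varepsilon)$.

For smaller $k$, we may assume $(1+\varepsilon)z<n$, as otherwise we can always accept. Add $k_0-k$ groups of $n$ coincident points, far from $X$ and from each other, and test with $k_0$ centers. Each new group needs its own center, so the answer is unchanged. The cost is $O_\varepsilon(n/z)$ samples. $\square$

## 4 Conclusion

A short prefix of greedy sampling predicts how much of the data its $k$ largest cells will miss. This gives the optimal sample complexity, for fixed $\varepsilon$, of testing a radius for $k$-center with outliers in general metrics. The results are asymptotic, and the constants are far from practical. We leave open the right dependence on $\varepsilon$, and in particular whether it is worse than in the discrete metric.

## A Supplementary Material

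### A.1 The variance bound

*Proof of Lemma 4.* For a weight vector $0\le\sigma\le\mu$ on $F_0$, let $|\sigma|$ be its total, and let $\sigma^y$ be $\sigma$ with the weights on $N(y)$ set to zero. Define $f_0=0$ and
$$f_i(\sigma)=\sum_y\sigma_y\big[\psi(\sigma(N(y)))+f_{i-1}(\sigma^y)\big]+(1-|\sigma|)f_{i-1}(\sigma).$$
Then $f_i(\mu|_F)$ is the expected sum collected in $i$ draws starting from $F$.

We claim that every partial derivative of $f_i$ is at most $2ib$ in absolute value. By symmetry of the neighborhoods,
$$\begin{aligned}\partial_vf_i(\sigma)={}&\psi(\sigma(N(v)))+\sum_{y\in N(v)}\sigma_y\psi'(\sigma(N(y)))+\big[f_{i-1}(\sigma^v)-f_{i-1}(\sigma)\big]\\&+\sum_{y\notin N(v)}\sigma_y\,\partial_vf_{i-1}(\sigma^y)+(1-|\sigma|)\,\partial_vf_{i-1}(\sigma).\end{aligned}$$
In absolute value, the first two terms total at most $2b$. By induction, the bracket is at most $2(i-1)b\,\sigma(N(v))$, and the second line is at most $2(i-1)b\,(1-\sigma(N(v)))$. This proves the claim.

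Now consider the Doob martingale of the sum. Given the past, it takes one fixed value if the next draw is rejected. Acceptance has probability at most $\mu(F_0)$, and by the claim it changes that value by at most $b+2mbD$. So each of the $m$ increments has conditional variance at most $\mu(F_0)b^2(1+2mD)^2$. $\square$

### A.2 Relating $Z$ to the run and to the optimum

In this section and the next, we condition on the first $2w$ draws and assume there is no overflow. By Lemma 3(b) and the choice of parameters, we may assume
$$\mu(A)\le\frac{4k}{Lh},\qquad\mu(H)\le\frac1{kLh},\qquad\frac{J^8}{L^2}\le\lambda h\le\frac{2J^8}{L^2},\qquad hD\le31,\qquad1\le a\le\frac{\eta L^2}{J^{10}}.\tag{2}$$
Let $m^*=L^9h$. W.h.p. none of the next $m^*$ draws lands in $H$. In that case, the actual and trimmed runs choose the same centers during those draws.

If $G$ is the number of blocks in an epoch, then
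$$\mathbb E\,x^G=\rho(x):=\frac1{1+a(1-x)}.$$
Since $1-e^{-u}\ge u/32$ on $[0,31]$, for $0\le s\le D/\lambda$ we get
$$\mathbb E(1-s\lambda)^{hG}\le\Big(1+\frac{\eta s}{32J^2}\Big)^{-1}.\tag{3}$$
Larger $s$ will not matter, as no degree in the trimmed run exceeds $D$.

*Proof of Lemma 7.* Define
$$Y_m=\mu(A)-\sum\big(c-\lambda\varphi(c/\lambda)\big),$$
summing over the cells opened in the first $m$ draws of the trimmed run. This is their contribution to the potential plus the uncovered mass. It is nonincreasing and lies in $[0,\mu(A)]$. Lemma 4 with $b=D$, together with (2) and Chebyshev's inequality, gives w.h.p.
$$|Y_{m^*}-\mathbb EY_{m^*}|\le\lambda k^{0.9}.\tag{4}$$
Let $T$ be the number of draws in the first $J^3$ epochs.

*(a)* We have $Z\ge\lambda N_0+\mathbb EY_T$. Since $\mathbb ET\le L^2h$, Markov's inequality gives $\Pr[T>m^*]\le L^{-7}$. Also $\mu(A)\le4\lambda kL$, so
$$\mathbb EY_{m^*}\le\mathbb EY_T+4\lambda kL^{-6}.$$
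When the two runs choose the same centers, $\Phi_\lambda\le\lambda N_0+Y_{m^*}+\mu(H)$, because $\varphi$ is 1-Lipschitz and $\varphi(s)\le\min\{s,1\}$. Combine these bounds with (4), and use $\mu(H)\le\lambda L/k$ and $J^{-40}\ge L^{-4}$.

*(b)* We have $\lambda N_0\le2\lambda w\le\eta$ and $\lambda\,\mathbb EN'\le\lambda J^2ah=\eta$. Thus $Z\le2\eta+\mathbb EY_T$.

Only cells of mass greater than $\lambda/2$ decrease $Y$. By Observation 1, Lemma 3(a) and (3),
$$\mathbb EY_T-\mathbb EY_\infty\le\big(1+\eta/(64J^2)\big)^{-J^3}\le\eta.$$
Since $Y_\infty\le Y_{m^*}$, (4) gives $Z\le3\eta+Y_{m^*}+\lambda k^{0.9}$.

At time $m^*$, the actual cells and uncovered set contain the trimmed ones. So $Y_{m^*}-\Phi_\lambda$ is at most the total mass of the actual cells heavier than $\lambda/2$ that open later. This mass has mean at most $(1-\lambda/2)^{m^*}\le e^{-L^7/2}$, and so is at most $\eta$ w.h.p.

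*(c)* A cluster with a center contributes at most $\lambda$ through that center's cell, and nothing to $U$. A cluster without a center contributes its uncovered mass $R$. While this mass exceeds $s\lambda$, each draw covers the whole cluster with probability greater than $s\lambda$. By (3),
$$\mathbb E(R-\lambda)_+\le\lambda\int_1^\infty\Big(1+\frac{\eta s}{32J^2}\Big)^{-J^3}ds\le\lambda J^{-40}.$$
So the clusters contribute at most $(1+J^{-40})\lambda k$ in total.

Cells centered at outliers contribute at most $\lambda N_{\rm out}$ during the first $2w$ draws. During the first $J^2$ epochs, they contribute at most $\lambda\delta J^2ah=\eta\delta$ in expectation. By Lemma 2, the later such cells and the uncovered outliers together contribute at most $\delta$ in expectation. $\square$

### A.3 The forecast

We use two classical facts [16, 17].

- **(P1)** A polynomial of degree $N$ bounded by $1$ in absolute value on $[0,1]$ has coefficients whose absolute values sum to at most $6^N$. At $s\ge1$, its absolute value is at most $(4s)^N$.
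- **(P2)** (Jackson.) If $f\in C^\ell[-1,1]$ and $N>\ell$, some polynomial of degree at most $N$ is uniformly within $O_\ell(\|f^{(\ell)}\|_\infty N^{-\ell})$ of $f$.

*Proof of Lemma 6.* Put $K=k+\mathbb EN'$, so that $\lambda K\le\lambda k+Z$.

**Step 1: large cells in $\mathcal C$ are rare.** Let $u(t)$ be the expected uncovered mass after $t$ blocks. The $t$-th block opens at least $hu(t)$ cells in expectation. Since $\Pr[G\ge t]=(a+1)\Pr[G=t]$, considering the first epoch gives
$$(a+1)h\,\mathbb Eu(G)=h\mu(A)+\sum_{t\ge1}\Pr[G\ge t]\,hu(t)\le k+\mathbb EN'=K.$$

A cell of $\mathcal C$ with mass greater than $s\lambda$ has a center that is uncovered, with degree greater than $s\lambda$, at the end of epoch $J^2$. We bound the mass of such points by applying Lemma 3(a) and (3) to epochs $2,\dots,J^2$. The epochs defining $\mathcal C$ contain at most $J^3ah$ draws in expectation. Therefore
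$$\mathbb E\,\#\{c\in\mathcal C:c>s\lambda\}\le J^3K\Big(1+\frac{\eta s}{32J^2}\Big)^{1-J^2}\le J^3K\min\big\{1,(s_0/s)^{2J}\big\},\tag{5}$$
where $s_0=96J/\eta$. The last step uses $(1+x)^{J/3}\ge Jx/3$. Integrating (5), for $0\le j\le J$,
$$\mathbb E\sum_{c\in\mathcal C}(c/\lambda)^j\le2J^3Ks_0^J.\tag{6}$$

**Step 2: replacing $\varphi$ by a polynomial.** Let $s_1=J^{3/2}$. The function $x\mapsto\varphi(s_1x^2)$ is even, and its $\ell$-th derivative is $O_{\eta,\ell}(s_1^{\ell/2})$. Apply (P2) with $N=2J$ and $\ell=180$, and take the even part. This yields $\Pi(s)=\sum_{j=0}^J\pi_js^j$ with
$$|\Pi-\varphi|=O_\eta(J^{-45})\quad\text{on }[0,s_1].$$

By (P1), $\sum_j|\pi_j|\le2\cdot6^J$, and $|\Pi(s)-\varphi(s)|\le3(4s/s_1)^J$ for $s>s_1$. Split the latter range into the intervals $(2^is_1,2^{i+1}s_1]$. By (5), its expected total error is at most
$$\sum_{i\ge0}3(8\cdot2^i)^J\,J^3K\Big(\frac{s_0}{2^is_1}\Big)^{2J}\le6J^3K\Big(\frac{8s_0^2}{s_1^2}\Big)^J.$$
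Since $s_0^2/s_1^2=O_\eta(1/J)$, we conclude that
$$\mathbb E\sum_{c\in\mathcal C}|\Pi(c/\lambda)-\varphi(c/\lambda)|=O_\eta(J^{-42})K.\tag{7}$$

**Step 3: extrapolating the moments.** For $t\ge0$ and $0\le j\le J$, let $V_j(t)$ be the expected sum of $(hc)^j$ over the cells opened in block $t+1$. Let $V_*(t)=hu(t)$.

If $F$ is the uncovered set before a draw, the expected contribution of that draw to $V_j$ is
$$\mathbb E\sum_{y\in F}\mu(y)\big(h\,\mu(F\cap N(y))\big)^j.$$
Expanding the power gives a nonnegative combination of probabilities $\Pr[B\subseteq F]$, with coefficients that do not depend on time. By Lemma 1 and the substitution $x^h\mapsto x$, each of our sequences has the form $V(t)=\int_{[0,1]}x^t\,d\kappa$ with $\kappa\ge0$. Consequently,

- its expected value at the end of epoch $i$ is $\int\rho^i\,d\kappa$;
- its expected sum over epoch $i$ is $a\int\rho^i\,d\kappa$, because $\mathbb E\sum_{t<G}x^t=a\rho(x)$.

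Let $g=\lceil2J^2\sqrt a\,\rceil$, let $\mathcal T_g$ be the Chebyshev polynomial of degree $g$, and put
$$P(x)=\rho(x)\Big(1-\frac{\mathcal T_g(2x-1)}{\mathcal T_g(1+2/a)}\Big).$$
The pole at $x=1+1/a$ cancels, so $P$ is a polynomial of degree less than $g$. Moreover,
$$\mathcal T_g(1+2/a)\ge\tfrac12(1+2/\sqrt a)^g\ge\tfrac12e^{2J^2}.$$
Hence $|P^i-\rho^i|\le e^{-J^2}\rho^i$ on $[0,1]$ for all $i\le J^3$. By (2), these powers have degree less than $J^3g\le3\sqrt\eta\,L\le L$.

For a polynomial $Q(x)=\sum_tq_tx^t$, write $Q[V]=\sum_tq_tV(t)$. For our sequences this equals $\int Q\,d\kappa$. Define
$$\tilde Z=\lambda N_0+\lambda a\sum_{i=1}^{J^2}P^i[V_0]+\lambda a\sum_{j=0}^J\frac{\pi_j}{(\lambda h)^j}\sum_{i=J^2+1}^{J^3}P^i[V_j]+\frac1hP^{J^3}[V_*].\tag{8}$$
This expression involves only the values $V(t)$ with $t<L$. With $\rho$ in place of $P$, it would be exactly $Z$ with $\Pi$ in place of $\varphi$. So (6) and (7) give
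$$|\tilde Z-Z|\le O_\eta(J^{-42})\lambda K+e^{-J^2}\big(Z+4\cdot6^JJ^3s_0^J\lambda K\big)\le\tfrac12J^{-40}(Z+\lambda k),\tag{9}$$
provided $J_0$ is large enough.

**Step 4: estimating the first $L$ values.** Take $J$ independent lists of $h$ uniform samples each, so $Jh\le w$ samples in all. The distances from a sample to the centers tell us which open cell, if any, contains it.

For each cell opened in block $t+1$, multiply together its counts in the first $j$ lists. Let $\hat V_j(t)$ be the sum of these products. Let $\hat V_*(t)$ be the number of samples of the first list that are uncovered after $t$ blocks. Define $\hat Z$ by substituting these estimates into (8).

We compute the estimates on the actual run. W.h.p. no draw or sample lands in $H$, and then they equal their counterparts for the trimmed run. Those counterparts are unbiased, and we bound their variance in two parts.

- *Given the run,* the products for different cells are nonpositively correlated, since two counts from one list have expected product $h(h-1)cc'$. Each product has second moment at most $(31+31^2)^J=k^{o(1)}$. A block opens at most $h\mu(A)\le k$ cells in expectation. The conditional variance of $\hat V_*(t)$ is also at most $h\mu(A)$.
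- *The conditional means* are, up to additive constants, differences of two sums of the kind in Lemma 4, with $\psi(c)=(hc)^j$ and $b=J\cdot31^J$. For $\hat V_*$ we take $j=1$. By (2), these have variance $k^{1+o(1)}$.

By Chebyshev's inequality, w.h.p. all $(J+2)L$ estimates are within $k^{0.7}$ of their means.

By (P1), the coefficients of each $P^i$ have absolute sum at most $2\cdot6^L\le2k^{0.18}$. After dividing by $\lambda$, the other multipliers in (8) and the number of terms are $k^{o(1)}$, because $1/(\lambda h)\le L^2$ and $J\le L^{1/10}$. Thus
$$|\hat Z-\tilde Z|\le\lambda k^{0.88+o(1)}\le\tfrac12J^{-40}\lambda k.$$
Together with (9), this proves the lemma. $\square$
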